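# Fair Federated Learning via Stabilized Multipliers: Enforcing Fairness at the Cost of One Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

Group fairness constraints in federated learning are global: no client can tell from its own data whether one is violated. Checking $Z$ constraints on a single model takes $Z$ numbers from each client, and standard fair training methods repeat this audit $\mathrm{poly}(1/\varepsilon)$ times to reach accuracy $\varepsilon$. We show that, up to logarithmic factors, one audit's worth of communication is enough for the whole of training. Our method steers the model so that the constraint multipliers move little in total, and then tracks them with linear sketches.

For smooth convex losses it uses $\widetilde O(1/\varepsilon)$ gradient rounds and $\widetilde O(Z+\sqrt Z/\varepsilon)$ further numbers per client. For an arbitrary finite class $\mathcal H$, with bounded group loss or parity constraints, it uses $\widetilde O(Z+\log|\mathcal H|/\varepsilon^2)$ numbers and examples. We prove that the latter bound is optimal among protocols that output a mixture over $\mathcal H$. The method also solves dense $Z\times p$ matrix games and hard-margin classification in time $\widetilde O(Zp+p\sqrt Z/\varepsilon)$, improving on variance reduction and ball acceleration.

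## 1 Introduction

A model trained across hospitals or banks is often required to perform well on every protected group. The members of a group are scattered over the clients, so each fairness constraint is a sum of local terms. Hu, Wu and Smith [1] formulate this as constrained risk minimization, and prove convergence and fairness guarantees for a solver that alternates federated training with multiplier updates. They note that such methods communicate more than ordinary federated learning. In their solver, every client reports every constraint in every round.

This overhead matters when the number $Z$ of constraints is large, as it is for intersections of protected attributes [2]. Multiplicative-weights methods [1, 3, 4] read about $Z/\varepsilon^2$ constraint values. Faster optimization reduces the factor $1/\varepsilon^2$ but cannot remove it. Methods that evaluate convex constraints one at a time need about $Z\varepsilon^{-2/3}$ evaluations [5]. Methods based on full matrix-vector products need about $\varepsilon^{-2/3}$ of them, even for linear constraints [6, 7]. Is it then inherently more expensive to *enforce* a fairness constraint than to *check* it?

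We show that it is not. Clients can cheaply report random linear combinations of constraints, and these locate the constraints that have changed, provided the others are nearly still. Standard primal-dual dynamics give no such guarantee. We therefore penalize movement, at every time scale, in a way that costs a feasible model nothing. Our contributions are as follows.

- We give a general reduction that enforces $Z$ constraints over $T$ training rounds with $\widetilde O(Z+T)$ numbers per client for monitoring, in place of $ZT$ (Theorem 1).
- We apply it to smooth convex losses, nonsmooth convex losses, arbitrary finite classes and black-box federated solvers. In each case the cost is $\widetilde O(Z)$ plus a term that depends on $Z$ at most logarithmically (Theorem 2).
- We prove that the $Z$ term is necessary, and that our full bound for finite classes is optimal (Theorem 3).
- We obtain a faster centralized algorithm for dense rectangular matrix games (Theorem 4).

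## 2 Background and Related Work

**Fair Machine Learning.** Agarwal et al. [3, 4] reduce parity constraints and Bounded Group Loss (BGL) to weighted learning problems, and [1] brings BGL to federated learning. Multi-distribution learning of a finite class has sample complexity $\widetilde\Theta((\log|\mathcal H|+Z)/\varepsilon^2)$ [8]. Protocols that simply pool samples therefore also pay $1/\varepsilon^2$ per group.

**Minimizing a Maximum of Losses.** Mirror-prox [9] evaluates all $Z$ smooth functions $\widetilde O(1/\varepsilon)$ times. Ball acceleration uses $\widetilde O(Z\varepsilon^{-2/3}+\varepsilon^{-2})$ individual evaluations for Lipschitz functions [5, 10], and $\widetilde O(Z\varepsilon^{-1/3}+\varepsilon^{-2})$ individual values and gradients for smooth ones [11]. For matrix games, $\widetilde\Theta(\varepsilon^{-2/3})$ matrix-vector products are necessary and sufficient [6, 7, 12]. Federated clients can aggregate over constraints and over time before they speak, so the lower bounds in these oracle models do not apply to them.

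**Sketching in Optimization.** Our monitoring routine, a heavy-hitter search over dyadic time windows, is adapted from the interior point method of van den Brand et al. [13]. Carmon et al. [11] use a related data structure in a first-order method, and theirs is the closest work to ours. Karmarkar et al. [12] use several reference points to control the movement of iterates. We also use exponential and logarithmic multiplier rules [14, 15], the standard analysis of stochastic mirror steps [16], and snapshot variance reduction [17, 18]. The new ingredient is the surrogate loss (3). It bounds the total relative movement of all multipliers by $\widetilde O(Z)$, with only logarithmic dependence on the accuracy.

## 3 Fair Federated Learning via Stabilized Multipliers

We first describe the problem and the communication model (Section 3.1), and then four settings to which our results apply (Section 3.2).

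### 3.1 Setup: Group Fair Federated Learning

**FL Setup.** There are $K$ clients and a convex set $W$ of models. As in [1], the problem is

$$\mathrm{OPT}=\min_{w\in W}F(w)\quad\text{subject to}\quad r_j(w)=\sum_{k=1}^K r_{j,k}(w)\le0,\qquad j\in[Z],\tag{1}$$

where $F=\sum_kF_k$, and only client $k$ knows $F_k$ and $r_{j,k}$. We scale so that $F\in[0,1]$ and all constraints and local shares lie in $[-1,1]$. For BGL, $r_j$ is the average loss on group $j$ minus a level $\zeta$. Conditional BGL [1] also conditions on the label. Groups may overlap.

**Definition 1.** An *$\varepsilon$-solution* is a model $w\in W$ with $\max_jr_j(w)\le\varepsilon$ and $F(w)\le\mathrm{OPT}+\varepsilon$. A protocol *solves* (1) if it returns an $\varepsilon$-solution. If (1) is infeasible, we set $\mathrm{OPT}=\infty$ and also allow the output *null*.

**Communication.** In a *sum*, each client uploads one number and the server broadcasts the total. Group sizes can be computed at the outset with $Z$ sums. All parties share random bits, and local computation is free. Numbers need only logarithmically many bits (Appendix B.6). The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters and in $1/\delta$, where $\delta$ is the failure probability.

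### 3.2 Formulating Fair FL: Convex and Non-Convex Models

**Instantiation 1 (Smooth Convex Losses).** The set $W$ is a closed convex subset of the unit ball of $\mathbb R^p$. The functions $F,r_j$ are convex, and their gradients have norm at most $1$ and are $1$-Lipschitz. A *gradient round* aggregates one vector $\sum_jc_j\nabla r_j(w)$ for publicly known $c$ and $w$.

**Instantiation 2 (Nonsmooth Convex Losses).** This is the same setting, assuming only subgradients of norm at most $1$.

**Instantiation 3 (Arbitrary Finite Classes).** Here $W$ is the set of mixtures over a finite class $\mathcal H$, and $d=\max\{1,\ln|\mathcal H|\}$. This covers any architecture with $O(d)$ bits of parameters. Each constraint has the form
$$r_j(h)=\mathbb E_{z\sim\nu_j}\,g_j(h,z),$$
extended linearly to mixtures, and so does $F$. The function $g_j\in[-1,1]$ is public. The distribution $\nu_j$ is supported on the pooled examples, and each client knows the masses of its own examples. After rescaling, this form includes BGL under any bounded loss, demographic parity and equalized odds [3].

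**Instantiation 4 (Black-Box Solvers).** The set $W$ is as in Instantiation 3, but models come from a federated solver. Given public weights $c_j\ge0$, it returns $h\in\mathcal H$ minimizing $\sum_jc_jr_j(h)$ to within $\varepsilon'\sum_jc_j$.

In all four settings, the objective enters as one more constraint $F-v\le0$, and we bisect on $v$.

## 4 Provably Fair Federated Learning with One Audit

We present the algorithm in Section 4.1, bound its communication in Section 4.2, and give the fairness guarantee in Section 4.3. From here on, $Z\ge2$ counts the constraint $F-v$ as well.

### 4.1 Algorithm

Let the number of rounds $T$ be a power of two, let $L=1+\log_2T$, and fix a step size $\alpha\in(0,1]$. A *block* is a dyadic interval $b=(b^-,b^+]\subseteq(0,T]$ of integer length. Each round lies in exactly $L$ blocks.

If the models played are $w_1,w_2,\dots$, constraint $j$ has *score* $S_j(t)$ and *multiplier* $\lambda(S_j(t))$, where

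$$S_j(t)=\alpha\sum_{s\le t}r_j(w_s),\qquad \lambda(S)=\begin{cases}e^S,&S\ge0,\\ 1/(1-S),&S<0.\end{cases}\tag{2}$$

Any current or past score can be read with one sum. In round $t$, the learner faces the surrogate loss

$$\begin{aligned}\ell_t(w)&=\frac{\alpha}{LZ}\sum_j\int_0^{r_j(w)}\gamma_{t,j}(x)\,dx,\\ \gamma_{t,j}(x)&=\frac1L\sum_{b\ni t}\Big(2\lambda\big(S_j(t-1)+\alpha x\big)-\lambda\big(S_j(b^-)\big)\Big)_+ .\end{aligned}\tag{3}$$

The term in parentheses is the multiplier plus its change since the block began, so it resists movement in either direction. Since $\gamma_{t,j}\ge0$, every feasible $w^*$ has $\ell_t(w^*)\le0$. Since $\gamma_{t,j}$ is also nondecreasing, $\ell_t$ is convex whenever the $r_j$ are.

The server never computes $\ell_t$ in full. It keeps public estimates $\hat\lambda_j$ of the multipliers, which the learner uses to sample terms of (3). We write $\hat\lambda_j(t)$ for the estimate at the end of round $t$.

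> **Algorithm 1: Stabilized Fair Federated Learning**
>
> **Input:** $T$, $\alpha$, a learner, and a budget $N$. Set $\hat\lambda_j=1$ for all $j$.
>
> **For** $t=1,\dots,T$:
>
> 1. The learner chooses a public model $w_t$.
> 2. Each client records its shares $r_{j,k}(w_t)$ locally.
> 3. For each block $b$ ending at $t$, *search* for all $j$ with $|z_j|\ge1$, where
> $$z_j=8L\min\{1,\hat\lambda_j(b^-)\}\,\big(S_j(t)-S_j(b^-)\big).$$
> 4. For each $j$ found, read $S_j(t)$ and set $\hat\lambda_j=\lambda(S_j(t))$.
> 5. Abort if $\sum_j\hat\lambda_j>6LZ$.
>
> Abort also as soon as steps 3–4 have used more than $N$ sums in total.
>
> **Return** $\bar w=\frac1T\sum_tw_t$.

**Search.** Arrange $[Z]$ as the leaves of a balanced binary tree. Draw $O(\log(ZT/\delta))$ public sign vectors $\sigma\in\{\pm1\}^Z$, which the learner does not use. To test a node $I\subseteq[Z]$, obtain $\sum_{j\in I}\sigma_jz_j$ with one sum for each $\sigma$. The node *passes* if the mean square of these numbers is at least $1/2$. Start at the root and test the children of every passing node. At a passing leaf, read $z_j$ and check directly whether $|z_j|\ge1$.

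### 4.2 Communication guarantee

The *ideal run* of Algorithm 1 is the run with error-free searches and no budget. All we ask of the learner is that

$$\sum_{s\le t}\ell_s(w_s)\le1.\tag{4}$$

Because $\ell_s(w^*)\le0$, a bound on regret against $w^*$ is enough for this.

**Theorem 1 (Communication Guarantee).** *For every learner, with no convexity assumption, the ideal run has the following properties.*

*(a) After every round, each $\hat\lambda_j$ is within a factor $2$ of $\lambda(S_j(t))$.*

*(b) If the run does not abort, then $\frac1T\sum_tr_j(w_t)\le\ln(12LZ)/(\alpha T)$ for all $j$.*

*(c) If (4) holds at round $t$, the run does not abort in that round.*

*Moreover, take $N=C(L^4Z\log Z+T)\log(ZT/\delta)$ for a large constant $C$. With probability at least $1-\delta$, the actual run agrees with the ideal run while it is within budget, and it stays within budget through every round at which (4) holds.*

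The proof is in Appendix A. The cumulative surrogate loss equals a potential in the current scores plus nonnegative movement penalties, one for each constraint and block. The potential is at least $-O(\log T)$ per constraint. Thus (4) bounds the total movement, which in turn pays for all the searches.

### 4.3 Fairness guarantee

**Theorem 2 (Fairness and Optimality Guarantee).** *With probability at least $1-\delta$, problem (1) can be solved with the following resources.*

| Instantiation | Rounds | Training communication | Additional sums |
|---|---|---|---|
| 1. Smooth convex | $\widetilde O(1/\varepsilon)$ | one gradient per round | $\widetilde O(Z+\sqrt Z/\varepsilon)$ |
| 2. Nonsmooth convex | $\widetilde O(1/\varepsilon^2)$ | one subgradient per round | $\widetilde O(Z+1/\varepsilon^2)$ |
| 3. Finite class | $\widetilde O(\sqrt d/\varepsilon)$ | $\widetilde O(d/\varepsilon^2)$ broadcast examples in total | $\widetilde O(Z+d/\varepsilon^2)$ |
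| 4. Black box, $\varepsilon'=\widetilde\Theta(\varepsilon)$ | $\widetilde O(1/\varepsilon^2)$ | one solver call per round | $\widetilde O(Z+d/\varepsilon^4)$ |

The proof is in Appendix B. Since $\sqrt Z/\varepsilon\le Z+1/\varepsilon^2$, the amortized cost of a constraint is polylogarithmic in every row. Row 1 has the round count of mirror-prox, whose $Z/\varepsilon$ constraint reports it replaces. Row 4 has the architecture of [1, 3] and replaces their $Z/\varepsilon^2$ reports.

**Remark (Generalization).** The output lies in $W$, so the usual uniform convergence arguments [1, 3] apply unchanged. If $r_j$ is uniformly within $\Delta_j$ of its population version, the population violation is at most $\varepsilon+\Delta_j$.

## 5 Optimality and a Centralized Application

### 5.1 Lower bounds

**Theorem 3 (Lower Bounds).** *Consider arbitrary interactive randomized protocols that solve (1) with probability at least $2/3$.*

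*(a) If $2\le K<1/(3\varepsilon)$, then $\Omega(KZ/\log Z)$ bits must be exchanged between the clients and the server. This holds for feasible BGL problems with disjoint groups and a single model parameter.*

*(b) There is a constant $c>0$ such that the following holds whenever $m\ge1$, $\varepsilon<c$ and $\varepsilon^2\log(m/\varepsilon)<c$. There is a class with $d=O(m\log(1/\varepsilon))$ and $O(\log(m/\varepsilon))$-bit examples for which two clients need $\Omega\big(m/(\varepsilon^2\log(m/\varepsilon))\big)$ bits, even without constraints.*

The proof is in Appendix C. Part (a) shows that the $Z$ term is necessary for the average client. Together with Theorem 2, the two parts show that the worst-case cost of learning a fair mixture with two clients and examples of logarithmic length is
$$\widetilde\Theta\big(Z+d/\varepsilon^2\big)\ \text{bits}.$$
The number of subgradients in row 2 is also optimal up to logarithms for first-order methods in high dimension, even without constraints [19].

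### 5.2 Matrix games and hard-margin classification

**Theorem 4 (Running Time).** *Let $A\in\mathbb R^{Z\times p}$. Suppose that either $W$ is the unit ball and the rows of $A$ have norm at most $1$, or $W$ is the simplex and $|A_{ji}|\le1$. With probability at least $1-\delta$, an $\varepsilon$-minimizer of $\max_j(Aw)_j$ over $W$ can be computed in*
$$\widetilde O\big(Zp+p\sqrt Z/\varepsilon\big)$$
*arithmetic operations.*

The proof is in Appendix D. The comparable earlier bounds for dense matrices are as follows, omitting logarithms.

| Method | Running time |
|---|---|
| Variance reduction [18] | $Zp+\sqrt{Zp(Z+p)}/\varepsilon$ |
| Ball acceleration [5] | $Zp\,\varepsilon^{-2/3}+p\sqrt Z/\varepsilon$ |
| Ball acceleration with sketching [11] | $Zp+Z(p/\varepsilon)^{2/3}+p/\varepsilon^2$ |

Theorem 4 is never worse than any of these. At the statistical accuracy $\varepsilon=Z^{-1/2}$, it is nearly linear in the input size for every $p$. Sublinear methods remain faster at coarse accuracy, and interior point methods at very fine accuracy.

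## 6 Conclusions, Limitations, and Future Work

We have shown that enforcing a group fairness constraint throughout federated training costs, after amortization and up to logarithms, no more communication than checking it once.

The savings matter when constraint reports are a significant part of the traffic. When the model is much larger than $Z$, gradients dominate, and we do not claim that the $\widetilde O(1/\varepsilon)$ rounds of row 1 are optimal. Our logarithmic factors are large, we assume full client participation, and we have run no experiments. The learner in row 3 reveals examples and takes time polynomial in $|\mathcal H|$. The monitoring uses only sums and is therefore compatible with secure aggregation, but we prove no differential privacy guarantee. Adding such a guarantee, and deciding whether the $\sqrt Z/\varepsilon$ term is necessary, are natural next steps.

## Appendix A: Proof of Theorem 1

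Throughout the appendices, $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $\kappa=\min\{1,\lambda\}$. From (2), $(\ln\lambda)'=\kappa\le1$, and $1/\kappa(S)=1+\max\{0,-S\}$ is $1$-Lipschitz. Define

$$\Psi(S)=\int_0^S\lambda(x)\,dx,\qquad D(S,S')=\int_S^{S'}\max\{\lambda(x)-\lambda(S),\,-\lambda(x)\}\,dx.$$

The integrand of $D$ has the sign of $x-S$. Hence $D\ge0$, and $D$ increases as $S'$ moves away from $S$. Also,

$$\int_S^{S'}\big(2\lambda(x)-\lambda(S)\big)_+dx=\Psi(S')-\Psi(S)+D(S,S').\tag{5}$$

**Lemma 1 (Movement Penalty).** *Let $u=\kappa(S)(S'-S)$ and $\theta=\sqrt{1+\lambda}$.*

*(i) If $|u|\le1/4$, then $|\ln\lambda(S')-\ln\lambda(S)|\le\frac43|u|$.*

*(ii) $D(S,S')\ge\frac1{64}\max\{1,\lambda(S)\}\min\{1,u^2\}$.*

*(iii) $(\theta(S')-\theta(S))^2\le C\,D(S,S')$.*

*Proof.* Write $\lambda_0=\lambda(S)$ and $\kappa_0=\kappa(S)$. On the interval $|x-S|\le1/(4\kappa_0)$, the Lipschitz bound on $1/\kappa$ gives $\frac45\kappa_0\le\kappa(x)\le\frac43\kappa_0$. This proves (i).

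On the same interval, $\lambda(x)\ge e^{-1/3}\lambda_0>\lambda_0/2$. So the integrand of $D$ equals $\lambda(x)-\lambda_0$ there, and $\lambda'=\lambda\kappa\ge\lambda_0\kappa_0/2$. Therefore
$$D(S,S')\ge\frac{\lambda_0\kappa_0}4\min\Big\{|S'-S|,\frac1{4\kappa_0}\Big\}^2=\frac{\lambda_0}{4\kappa_0}\min\Big\{u^2,\frac1{16}\Big\}.$$
Since $\lambda_0/\kappa_0=\max\{1,\lambda_0\}$, this gives (ii).

For (iii), there are three cases.

- If $|u|\le1/4$, then (i) gives $|\theta(S')-\theta(S)|\le|u|\,\theta(S)$, and (ii) applies.
- If $|u|>1/4$ and $\lambda(S')\le6\max\{1,\lambda_0\}$, the left side is at most $7\max\{1,\lambda_0\}$, and (ii) applies again.
- Otherwise $\lambda(S')>6\lambda_0$. On $[S'-1,S']$ we then have $\lambda(x)-\lambda_0\ge(e^{-1}-\frac16)\lambda(S')\ge\lambda(S')/5$. So $D(S,S')\ge\lambda(S')/5$, while the left side is at most $\lambda(S')$. ∎

Define the total movement up to round $t$ by
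$$\mathcal E(t)=\sum_j\sum_{b:\,b^+\le t}D\big(S_j(b^-),S_j(b^+)\big).$$

**Lemma 2 (Stability).** *If (4) holds at round $t$, then $\sum_j\lambda(S_j(t))+\mathcal E(t)/L\le3LZ$.*

*Proof.* By a change of variables in (3),
$$LZ\,\ell_s(w_s)=\sum_j\frac1L\sum_{b\ni s}\int_{S_j(s-1)}^{S_j(s)}\big(2\lambda(x)-\lambda(S_j(b^-))\big)_+dx.$$
Sum over $s\le t$. The integrals belonging to one block join into a single integral, to which we apply (5). The blocks of each length partition $(0,T]$, so the $\Psi$ terms telescope at each of the $L$ lengths. This gives

$$LZ\sum_{s\le t}\ell_s(w_s)=\sum_j\Big[\Psi(S_j(t))+\frac1L\sum_{b:\,b^-<t}D\big(S_j(b^-),S_j(\min\{t,b^+\})\big)\Big].$$

Drop the unfinished blocks, whose terms are nonnegative. We have $\Psi(S)=e^S-1$ for $S\ge0$ and $\Psi(S)=-\ln(1-S)$ for $S<0$. Since $S_j(t)\ge-T$,
$$\Psi(S_j(t))\ge\lambda(S_j(t))-1-\ln(1+T)\ge\lambda(S_j(t))-2L.$$
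The claim now follows from (4). ∎

*Proof of Theorem 1.* **(a)** We use induction on $t$. Let $t_j\le t$ be the last time that $\hat\lambda_j$ was set, with $t_j=0$ for the initialization. The interval $(t_j,t]$ is a disjoint union of at most $2L$ blocks, and $j$ was found in none of them. For each such block, the induction hypothesis at $b^-$ gives
$$\kappa(S_j(b^-))\,|S_j(b^+)-S_j(b^-)|<\frac2{8L}.$$
By Lemma 1(i), $\ln\lambda(S_j)$ changes by at most $1/(3L)$ across the block. The total change is at most $2/3<\ln2$.

**(b)** By (a) and step 5, $\lambda(S_j(T))\le12LZ$. Hence $S_j(T)\le\ln(12LZ)$.

**(c)** By (a) and Lemma 2, $\sum_j\hat\lambda_j\le6LZ$.

**The actual run.** For a fixed vector $z$ and $k$ independent random sign vectors, the mean of $\langle\sigma,z\rangle^2$ lies in $(1\pm\frac13)\|z\|_2^2$ except with probability $2e^{-ck}$ [20]. The ideal run is independent of the signs. It has fewer than $2T$ blocks, and the tree has fewer than $2Z$ nodes. So with probability at least $1-\delta$, the estimate is accurate for every node and every block of the ideal run.

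On this event, every node containing an index with $|z_j|\ge1$ passes. Leaves are checked directly, so each search returns exactly the intended set. By induction, the two runs agree while the budget lasts.

A passing node $I$ has $\|z_I\|_2^2\ge1/3$, and therefore $\sum_{j\in I}\min\{1,z_j^2\}\ge1/3$. Nodes of equal depth are disjoint. One search thus makes $O\big(1+\log Z\sum_j\min\{1,z_j^2\}\big)$ tests and reads. By (a) and Lemma 1(ii),
$$\min\{1,z_j^2\}\le CL^2D\big(S_j(b^-),S_j(b^+)\big).$$
The number of tests and reads through round $t$ is therefore $O(T+L^2\mathcal E(t)\log Z)$. Under (4), Lemma 2 gives $\mathcal E(t)\le3L^2Z$, so the budget suffices. ∎

## Appendix B: Proof of Theorem 2

In each instantiation, we let $T$ be the least power of two with $\alpha T\ge\ln(12LZ)/\varepsilon$. By Theorem 1(b) and convexity, a completed run returns $\bar w$ with $\max_jr_j(\bar w)\le\varepsilon$.

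Suppose that some $w^*\in W$ satisfies all the constraints. We construct learners for which, with probability at least $3/4$, (4) holds at every round of the ideal run.

### B.1 Sampling and mirror steps

In every round that is executed, $\sum_j\hat\lambda_j\le6LZ$. Theorem 1(a) and $\lambda'\le\lambda$ give, for $x\in[-1,1]$,

$$0\le\gamma_{t,j}(x)\le11\hat\lambda_j,\qquad\gamma_{t,j}\text{ is }11\alpha\hat\lambda_j\text{-Lipschitz}.\tag{6}$$

The function $\gamma_{t,j}$ is determined by at most $L+1$ scores, so it can be read with $L+1$ sums.

A *sample at $w$* draws $j$ with probability proportional to $\hat\lambda_j$, reads $\gamma_{t,j}$ and $r_j(w)$, and forms the weight
$$\omega=\alpha\,\frac{\sum_i\hat\lambda_i}{LZ}\cdot\frac{\gamma_{t,j}(r_j(w))}{\hat\lambda_j}\in[0,66\alpha].$$
Then $\omega\nabla r_j(w)$ is an unbiased (sub)gradient of $\ell_t$ at $w$. A sample costs $O(L)$ sums.

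By (6), $\ell_t$ is $\beta$-smooth with $\beta=66(\alpha^2+\alpha)$ in Instantiation 1. For linear constraints on the simplex, it is $\beta$-smooth in $\|\cdot\|_1$ with $\beta=66\alpha^2$.

Let $V(w,w')$ be $\frac12\|w-w'\|_2^2$ in the Euclidean case and $\mathrm{KL}(w\|w')$ on the simplex. Given an estimate $\hat g_t=\nabla\ell_t(w_{t-1})+\xi_t$, the *mirror step* is
$$w_t=\arg\min_{w\in W}\ \langle\hat g_t,w\rangle+V(w,w_{t-1})/\eta.$$

**Lemma 3.** *If $\beta\le1/(2\eta)$, then*
$$\sum_{s\le t}\ell_s(w_s)\le\frac{V(w^*,w_0)}\eta+\sum_{s\le t}\langle\xi_s,w^*-w_{s-1}\rangle+\sum_{s\le t}R_s,$$
*where $R_s=\sup_{w\in W}\{\langle\xi_s,w_{s-1}-w\rangle-V(w,w_{s-1})/(2\eta)\}\ge0$.*

*Proof.* Smoothness and convexity give
$$\ell_s(w_s)\le\ell_s(w^*)+\langle\hat g_s-\xi_s,w_s-w^*\rangle+\beta V(w_s,w_{s-1}).$$
Optimality of $w_s$ gives
$$\eta\langle\hat g_s,w_s-w^*\rangle\le V(w^*,w_{s-1})-V(w^*,w_s)-V(w_s,w_{s-1}).$$
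Combine the two, split $w^*-w_s=(w^*-w_{s-1})+(w_{s-1}-w_s)$, use $\ell_s(w^*)\le0$, and sum over $s$. ∎

### B.2 Smooth convex losses

Take $\eta=8$, and let $\alpha$ be a constant small enough that $\beta\le1/16$. Then $T=\widetilde O(1/\varepsilon)$, and the first term in Lemma 3 is at most $1/4$.

**The estimator.** Let $n$ be the largest power of two not exceeding $\min\{T,\sqrt Z\}$. At each multiple of $n$, read all $Z$ scores. For round $t$, let $s$ be the last multiple of $n$ strictly before $t$, and put

$$\gamma_j=\gamma_{t,j}(r_j(w_{t-1})),\qquad\bar\gamma_j=\frac1L\sum_{b\ni t}\Big(2\lambda(S_j(s))-\lambda\big(S_j(\min\{b^-,s\})\big)\Big)_+.$$

A block containing $t$ of length at least $n$ contains the whole window $(s,s+n]$ and starts at a multiple of $n$. A shorter one starts at $s$ or later. Hence $\bar\gamma$ is public and is constant during the window.

Let $q_j=1+\hat\lambda_j+\lambda(S_j(s))$ and $Q=\sum_jq_j\le19LZ$. Draw $j_1,\dots,j_B$ independently with probabilities $q_j/Q$, and take a mirror step with

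$$\hat g_t=\frac\alpha{LZ}\Big[\sum_j\bar\gamma_j\nabla r_j(w_{t-1})+\frac1B\sum_{i=1}^B\frac Q{q_{j_i}}(\gamma_{j_i}-\bar\gamma_{j_i})\nabla r_{j_i}(w_{t-1})\Big].$$

This takes one gradient round and $O(BL)$ sums. The estimate is unbiased. Conditionally on the past,
$$\mathbb E\|\xi_t\|_2^2\le v_t:=\frac{19}{BLZ}\sum_j\frac{(\gamma_j-\bar\gamma_j)^2}{q_j}.$$

**Lemma 4.** *If (4) holds at every round before $\tau$, then $\sum_{t\le\tau}v_t\le CnL^2/B$.*

*Proof.* Fix $j$ and $t\le\tau$. Write $\lambda_i,\theta_i$ for the values of $\lambda,\theta$ at $S_j(i)$. Write $\lambda^+,\theta^+$ for their values at $S_j(t-1)+\alpha r_j(w_{t-1})$. Comparing $\gamma_j$ and $\bar\gamma_j$ block by block,
$$|\gamma_j-\bar\gamma_j|\le2|\lambda^+-\lambda_s|+\max_{s\le i<t}\min\{|\lambda_i-\lambda_s|,\lambda_s\}.$$

We have $|\lambda^+-\lambda_s|=(\theta^++\theta_s)|\theta^+-\theta_s|$. The minimum is at most $3\theta_s|\theta_i-\theta_s|$: use its first argument if $\theta_i\le2\theta_s$, and its second otherwise. Since $(\theta^+)^2+\theta_s^2\le Cq_j$, we obtain

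$$\frac{(\gamma_j-\bar\gamma_j)^2}{q_j}\le C\max_{s\le i<t}(\theta_i-\theta_s)^2+C(\theta^+-\theta_{t-1})^2.$$

Each interval $(s,i]$ is a union of at most $L$ disjoint blocks. By Cauchy–Schwarz and Lemma 1(iii), the first term is at most $CL\sum_{b\subseteq(s,t-1]}D(S_j(b^-),S_j(b^+))$. Each block appears in this sum for at most $n$ values of $t$.

The second term is $O(1)$ for $t=1$. For $t\ge2$, we have $\alpha r_j(w_{t-1})=S_j(t-1)-S_j(t-2)\in[-1,1]$. The logarithm of $\theta'=\lambda\kappa/(2\theta)$ is $3$-Lipschitz, so $|\theta^+-\theta_{t-1}|\le e^3|\theta_{t-1}-\theta_{t-2}|$. Lemma 1(iii) then bounds the second term by a constant times the penalty of the block $(t-2,t-1]$.

Summing over $j$ and $t\le\tau$ gives at most $CnL\,\mathcal E(\tau-1)+CZ$. By Lemma 2, this is at most $CnL^3Z$. ∎

Let $\tau$ be the first round at which (4) fails, or $T$ if there is none. Take $B=C'nL^2$ with $C'$ large. Since $R_t\le\eta\|\xi_t\|_2^2$, Lemma 4 gives $\mathbb E\sum_{t\le\tau}R_t\le8C/C'$. The martingale in Lemma 3, stopped at $\tau$, has variance at most $4C/C'$.

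By the Markov and Chebyshev inequalities, both sums are at most $1/4$ with probability at least $3/4$. In that case (4) holds at $\tau$, and so it holds throughout. The learner uses $O(ZT/n+TBL)=\widetilde O(Z+\sqrt Z/\varepsilon)$ sums.

### B.3 Nonsmooth convex losses

Take $\alpha=c/\sqrt T$, so that $T=\widetilde O(1/\varepsilon^2)$. In round $t$, play $w_t$ and form $\hat g_t$ from one sample at $w_t$. Let $w_{t+1}$ be the projection of $w_t-8\hat g_t$ onto $W$. The usual regret bound for projected gradient descent gives
$$\sum_{s\le t}\ell_s(w_s)\le\tfrac14+4T(66\alpha)^2+M_t,$$
where $M_t$ is a martingale with increments of size $O(\alpha)$. For small $c$, Kolmogorov's maximal inequality shows that, with probability at least $3/4$, the right side is at most $3/4$ for all $t$. The learner uses $O(TL)$ sums.

### B.4 Finite classes

Start from the uniform mixture $w_0$. Take $\eta=4d$ and $\alpha=1/(25\sqrt d)$. Then $\beta\le1/(2\eta)$, the first term in Lemma 3 is at most $1/4$, and $T=\widetilde O(\sqrt d/\varepsilon)$.

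In round $t$, take $B$ samples $(j,\omega)$ at $w_{t-1}$. For each, draw an example $z\sim\nu_j$ and broadcast it. The client that draws it is selected by binary search over the clients' masses, using $O(\log K)$ sums. Let $\hat g_t$ be the average of the vectors $(\omega\,g_j(h,z))_{h\in\mathcal H}$. Every party can now perform the mirror step.

By Hoeffding's lemma, each coordinate of $\xi_t$ is conditionally centered and sub-Gaussian with variance proxy $\sigma^2=(66\alpha)^2/B$. The variational formula for relative entropy gives
$$R_t=\langle\xi_t,w_{t-1}\rangle+\frac1{2\eta}\ln\sum_hw_{t-1}(h)\,e^{-2\eta\xi_t(h)}.$$
By Jensen's inequality, $\mathbb ER_t\le\eta\sigma^2$. The martingale increments in Lemma 3 have variance at most $4\sigma^2$.

Take $B=C'T$ with $C'$ large, so that $T\eta\sigma^2$ is a small constant. By the Markov and Kolmogorov inequalities, with probability at least $3/4$ both sums in Lemma 3 stay below $1/4$ at all times. The learner uses $TB=\widetilde O(d/\varepsilon^2)$ examples and $\widetilde O(d/\varepsilon^2)$ sums.

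### B.5 Black-box solvers

Take $\alpha=c/\sqrt T$ and $\varepsilon'=c\,\varepsilon/\ln(12LZ)$. By (6),
$$\ell_t(h)\le G_t(h)+33\alpha^2,\qquad G_t(h)=\frac\alpha{LZ}\sum_j\gamma_{t,j}(0)\,r_j(h).$$

Draw $B=C(d+L)/\varepsilon'^2$ samples, computing their weights with $\gamma_{t,j}(0)$. Let $\hat G_t$ be the average of the functions $\omega\,r_j$. By Hoeffding's inequality, with probability at least $3/4$ we have $|\hat G_t(h)-G_t(h)|\le\alpha\varepsilon'$ for all $h$ and $t$.

Let $w_t$ be the solver's output on $\hat G_t$. Since $\min_h\hat G_t(h)\le\hat G_t(w^*)\le0$, we get $\ell_t(w_t)\le67\alpha\varepsilon'+33\alpha^2$. Minimality of $T$ gives $\alpha T=O(\ln(12LZ)/\varepsilon)$. So all partial sums are $O(c)$, and (4) holds for small $c$. The learner uses $O(TBL)=\widetilde O(d/\varepsilon^4)$ sums.

### B.6 Completing the proof

Run the above with accuracy $\varepsilon/2$ and the added constraint $F-v\le0$. For each value $v$ that we try, repeat the run $\widetilde O(1)$ times, and use an inverse-polynomial fraction of $\delta$ as the failure probability in Theorem 1. Then, with probability at least $1-\delta$, two facts hold:

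- Every completed run returns a model with all violations at most $\varepsilon/2$ and with $F\le v+\varepsilon/2$.
- For every tested $v\ge\mathrm{OPT}$, some run completes.

Return *null* if no run completes at $v=1$. Otherwise, bisect $[0,1]$ down to width $\varepsilon/2$, keeping a model for the upper endpoint. The lower endpoint never exceeds $\mathrm{OPT}$, so the final model is an $\varepsilon$-solution. Adding the $\widetilde O(Z+T)$ sums of Theorem 1 gives the table. ∎

**Finite precision.** Let clients round their shares $r_{j,k}(w_t)$ to an inverse-polynomial grid, and define the scores from the rounded values. Score reads are then exact, and the ideal run is still independent of the signs. Node tests have constant slack. The learner bounds above are at most $3/4$, while (4) allows $1$. By (6), rounding values, gradients and sampling masses to inverse-polynomial precision changes those bounds by an inverse polynomial. Logarithmically many bits per number therefore suffice.

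## Appendix C: Proof of Theorem 3

We use two known results for bounded-error protocols with shared randomness.

- Two parties need $\Omega(n)$ bits to decide whether their subsets of $[n]$ intersect, even if promised at most one common element [21].
- If $K=\Omega(\log n)$ clients communicate through a server, deciding whether their subsets of $[n]$ all share an element takes $\Omega(Kn)$ bits [22].

For smaller $K$, the first result applies after giving all but two clients the full set. So the $K$-client problem takes $\Omega(Kn/\log n)$ bits for every $K\ge2$.

**(a)** Let client $k$ hold $A_k\subseteq[n]$, where $n=Z-1$. All examples have the same features, the model is $w\in[0,1]$, and the loss on label $y$ is $|w-y|$. This is the $0$–$1$ loss of a mixture of the two constant classifiers.

For each group $j\in[n]$, client $k$ has one example, labeled $0$ if $j\in A_k$ and $1$ otherwise. It also has $3n$ examples labeled $1$ in a final group. Impose BGL at level $\zeta=1-1/K$. The model $w=1/2$ is always feasible.

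If the sets share an element, that group has loss $w$. Every $\varepsilon$-solution then has $w\le1-1/K+\varepsilon$.

If they do not, $w=1$ is feasible. At least $3/4$ of the labels are $1$, so $F(w)-F(1)\ge(1-w)/2$. Every $\varepsilon$-solution then has $w\ge1-2\varepsilon$.

Since $3\varepsilon<1/K$, the output distinguishes the two cases.

**(b)** Let $n=2^b$ be the largest power of two below $c'/(\varepsilon^2\log(m/\varepsilon))$, for a small constant $c'$. The domain is $U=[m]\times\{0,1\}^b$, which we view as $m$ regions. Labels are $\pm1$. A hypothesis uses one signed parity $\pm\chi_i$ in each region, so $\log_2|\mathcal H|=m(b+1)$. We also use $U$ to index pairs of a region and a parity.

Take a disjointness instance on $m(n-1)$ elements with at most one common element. Add $m$ dummy elements to both sets. Map all elements to $U$ by a public random bijection, obtaining sets $A_1,A_2\subseteq U$, and draw public signs $\sigma\in\{\pm1\}^U$. Fix a rational $\rho\in[80\varepsilon,81\varepsilon]$. Client $k$ has uniform features and
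$$\mathbb E[y\mid(a,x)]=\rho\sum_{i:\,(a,i)\in A_k}\sigma_{a,i}\,\chi_i(x).$$
By Hoeffding's inequality, all these means lie in $[-1,1]$ with probability at least $0.99$. They are then realized by finite datasets of equal size. A client whose means fall outside this range uses an arbitrary dataset.

For a mixture $\pi$, let $\pi_e$ be the probability that it uses the pair $e\in U$. Consider a region containing a common element. The best hypothesis has correlation $\rho$ with the pooled labels there. The mixture has correlation at most $\frac\rho2(1+\sum_e\pi_e)$, where $e$ ranges over the common elements of that region. If $J$ regions contain common elements, the excess error of $\pi$ is therefore at least
$$\frac\rho{4m}\Big(J-\sum_{e\in A_1\cap A_2}\pi_e\Big).$$

We have $J\ge m/10$ always if $m\le10$, and otherwise except with probability $2^m10^{-m}$. So with probability at least $1/2$, the protocol's output has $\sum_{e\in A_1\cap A_2}\pi_e\ge m/20$.

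Suppose the original sets intersect. Given $A_1$, $A_2$ and $\sigma$, their common element is uniform among the $m+1$ elements of $A_1\cap A_2$. A hypothesis drawn from $\pi$ thus uses it with probability at least $1/80$. The clients check the $m$ pairs used by that hypothesis with $O(m)$ bits. A constant number of repetitions decides disjointness.

The protocol therefore uses $\Omega(m(n-1))-O(m)$ bits. This is $\Omega(mn)$, since the assumption on $\varepsilon$ makes $n$ larger than any fixed constant. ∎

## Appendix D: Proof of Theorem 4

Bisect on $v\in[-1,1]$ with the constraints $r_j(w)=((Aw)_j-v)/2$, and use the learner of Appendix B.2.

On the simplex, use $w_0,\eta,\alpha$ from Appendix B.4 with $d=\max\{1,\ln p\}$. Pinsker's inequality gives $R_t\le\eta\|\xi_t\|_\infty^2$. Independent centered vectors $X_i\in\mathbb R^p$ satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le C\log(2p)\sum_i\mathbb E\|X_i\|_\infty^2$$
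by Nemirovski's inequality [23]. Hence $\mathbb E\|\xi_t\|_\infty^2\le C\log(2p)\,v_t$. The argument of Appendix B.2 then applies with $B$ larger by a factor $O(\log^2(2p))$.

It remains to count operations. Append a coordinate to write $r_j(w)=\langle a_j,(w,1)\rangle$, and store the prefix sums $X_t=\alpha\sum_{s\le t}(w_s,1)$. Then $S_j(t)=\langle a_j,X_t\rangle$ can be read in time $O(p)$.

**Searches.** Keep one search tree for each block length. For each node $I$ and sign vector $\sigma$, store
$$\sum_{j\in I}\sigma_j\min\{1,\hat\lambda_j(b^-)\}\,a_j,$$
where $b$ is the current block of that length. Building the trees takes time $\widetilde O(Zp)$. A node test takes inner products with $X_{b^+}-X_{b^-}$ and costs $\widetilde O(p)$.

A change to $\hat\lambda_j$ is applied to each tree at the start of its next block, at total cost $\widetilde O(p)$. The signs never need to be redrawn, because Theorem 1 uses a single set of them. By that theorem, there are $\widetilde O(Z+T)$ tests and changes.

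**Learner.** Once per window, we compute all scores and the vector $\sum_j\bar\gamma_ja_j$ in time $\widetilde O(Zp)$. This totals $\widetilde O(Zp\cdot T/n)$. A tree of partial sums supports sampling from $q$, and updating it, in logarithmic time. Each round then takes time $\widetilde O(Bp)$ for its samples and its mirror step.

We have $T=\widetilde O(1/\varepsilon)$, $n=\Theta(\min\{T,\sqrt Z\})$ and $B=\widetilde O(n)$. The total is therefore $\widetilde O(Zp+p\sqrt Z/\varepsilon)$. ∎
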